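\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Deny's Theorem for Products of Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $d>1$ and let $\mu$ be a law on $d\times d$ matrices which is either nonnegative, allowable and aperiodic, or invertible, strongly irreducible and proximal. We study the Radon measures $m$ with $\mu*m=m$ on the punctured cone, respectively on $(\R^d\setminus\{0\})/\pm$. No growth or regularity of $m$ is assumed. If $\mu$ has a first logarithmic moment and Lyapunov exponent $\lambda\le0$, every solution is a combination of at most two homogeneous measures. For each $\lambda>0$ there are laws for which this is false. We also find all minimal solutions when $\mu$ has finite support which generates, as a semigroup, a non-elementary Fuchsian group such as $\SL_2(\Z)$, or a Hitchin subgroup of $\SL_d(\R)$. One of them is homogeneous. All others are atomic and are given explicitly by the Martin kernel of the group.
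\end{abstract}

\maketitle

\section{Introduction}

Fix $d>1$ and let $(A_n)_{n\in\N}$ be independent random $d\times d$ matrices with common law $\mu$. The Markov chain $M_n=A_nM_{n-1}$ on the nonzero vectors is the matrix analogue of a multiplicative random walk on $(0,\infty)$. For a nonlattice walk on $(0,\infty)$ there are two classical theorems. By the theorem of Choquet and Deny, bounded continuous harmonic functions are constant. The theorem of Deny \cite{Deny} needs neither a bound nor continuity: every Radon measure $m$ with
\begin{equation}\label{eq:main}
\mu*m=m
\end{equation}
is a combination of at most two measures of the form $r^{-s-1}dr$.

A matrix version of the first theorem goes back to Kesten \cite{Kesten} and was given a short proof by Mentemeier \cite{Mentemeier}. It applies to bounded harmonic functions that satisfy an equicontinuity condition. Here we ask for the matrix version of the second theorem, that is, for all Radon solutions of \eqref{eq:main} on the nonzero vectors. Such measures arise as scaling limits of renewal measures and of the tails of affine recursions.

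The answer depends on the Lyapunov exponent $\lambda$. Under the algebraic hypotheses of \cite{Mentemeier} and a first logarithmic moment, we prove that Deny's theorem holds whenever $\lambda\le0$. It can fail for every $\lambda>0$, and it can fail without the moment. Walks on $\SL_d(\R)$ satisfying these hypotheses have $\lambda>0$. We solve \eqref{eq:main} for finitely supported walks on a class of hyperbolic subgroups, which has members in every dimension. For a cocompact Fuchsian group, Deny's second solution is replaced by a family of atomic measures parametrized by the unit tangent bundle. Lattices in $\SL_d(\R)$ with $d\ge3$ and dense subgroups are not treated.

The two homogeneous solutions are known. They are the limits in the renewal theorems of Guivarc'h and Le Page \cite{GL}, which is the closest earlier work; see \cite{BDGM} for nonnegative matrices. Where those theorems apply, Martin boundary theory offers another route to the case $\lambda<0$. They require a Cram\'er root and a corresponding power moment, and we assume neither. For lattices in $\SL_2(\R)$, the \emph{invariant} Radon measures on the punctured plane were found by Furstenberg \cite{Furstenberg} and Dani \cite{Dani}. Stationary Radon measures on $\mathbb T^d\times\R$ were studied by B\'enard \cite{Benard}.

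Deny's proof uses that a step of the walk commutes with the whole walk. Matrices do not commute, but a long product is close to rank one, so a step inserted in the remote past acts on the present position almost as a dilation. We make this exact by passing to a limit measure on matrices. Dominant eigenvalues then provide enough dilations, as in \cite{Kesten,Mentemeier}. Producing extra invariance by changing a remote part of a trajectory is also the principle of \cite{Sarig,BQ}. For $\lambda=0$ we adapt the ratio ergodic argument of \cite{BBE}. For hyperbolic groups we lift $m$ to the Martin boundary, which is known by Ancona's theorem \cite{Ancona}. Brofferio \cite{Brofferio} uses a similar lift for bounded harmonic functions on Lie groups.

\section{Statement of Results}

Write $|\cdot|$ for the euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_n=A_n\cdots A_1$, $\Pi_0=I$. A nonnegative matrix is \emph{allowable} if none of its rows or columns vanishes. We regard $\mu$ as a law on the allowable matrices or on the invertible matrices, and take its support within that set. Let $\Gamma$ be the semigroup generated by $\supp\mu$ and $I$.

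\begin{defin}
The law $\mu$ satisfies \emph{condition} (C) if it lives on the allowable matrices and the logarithms of the Perron--Frobenius eigenvalues of the strictly positive elements of $\Gamma$ generate a dense subgroup of $\R$. Then we put $V=[0,\infty)^d\setminus\{0\}$.

It satisfies \emph{condition} (i-p) if it lives on $\mathrm{GL}_d(\R)$, no finite union of proper nonzero subspaces is $\Gamma$-invariant, and some element of $\Gamma$ has an algebraically simple eigenvalue of strictly largest modulus. Then we put $V=(\R^d\setminus\{0\})/\pm$, that is, we consider even measures.
\end{defin}

In both cases $V=\Sd\times(0,\infty)$, where $\Sd$ is the set of unit vectors in $V$. Put $a\cdot x=ax/|ax|$ and $\iota(a)=\min_{x\in\Sd}|ax|$. The moment condition is
\begin{equation}\label{eq:moment}
\E\bigl[\log^+\|A_1\|+\log^+(1/\iota(A_1))\bigr]<\infty .
\end{equation}
Under \eqref{eq:moment}, $\frac1n\log\|\Pi_n\|$ converges a.s.\ to a constant $\lambda\in\R$.

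If $\beta$ is a measure on matrices, $\beta*m$ denotes the image of $\beta\otimes m$ under $(a,v)\mapsto av$. A \emph{solution} is a nonnegative measure on $V$ which is finite on compact sets and satisfies \eqref{eq:main}. A solution $m\ne0$ is \emph{minimal} if every solution $m'\le m$ is a multiple of $m$. Every solution is a mixture of minimal ones (Lemma \ref{lem:choquet}). A measure is \emph{homogeneous of degree} $s$ if it has the form $\pi\otimes r^{-s-1}dr$.

For $s\ge0$ with $\E\|A_1\|^s<\infty$, let
$$\kappa(s)=\lim_{n\to\infty}(\E\|\Pi_n\|^s)^{1/n},\qquad P_sf(x)=\E\bigl[|A_1x|^sf(A_1\cdot x)\bigr].$$
If $\kappa(s)=1$, there is a unique probability $\pi_s$ on $\Sd$ with $\pi_sP_s=\pi_s$, and
$$m_s=\pi_s\otimes r^{-s-1}dr$$
is a solution (Lemma \ref{lem:hom}). In particular $m_0$ always exists.

\begin{thm}\label{thm:A}
Let $\mu$ satisfy {\rm(C)} or {\rm(i-p)}, as well as \eqref{eq:moment}, and let $\lambda\le0$. Then $\kappa(\alpha)=1$ has at most one root $\alpha>0$, and none if $\lambda=0$. The solutions of \eqref{eq:main} are exactly the measures
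$$c_0m_0+c_1m_\alpha,\qquad c_0,c_1\ge0,$$
where the second term is absent if there is no root.
\end{thm}

Now let $\Gamma\subset\SL_d(\R)$ be a non-elementary word hyperbolic group with Gromov boundary $\partial\Gamma$. Put
$$\Omega=\bigl\{(v,\xi)\in V\times\partial\Gamma:\ |\gamma^{-1}v|\to\infty\text{ as }\gamma\to\xi,\ \gamma\in\Gamma\bigr\}.$$

\begin{defin}
The group $\Gamma$ satisfies \emph{condition} (R) if $(v,\xi)\in\Omega$ whenever $|\gamma_n^{-1}v|\to\infty$ along a geodesic ray $(\gamma_n)$ with endpoint $\xi$.
\end{defin}

\begin{prop}\label{prop:examples}
Condition {\rm(R)} holds for every non-elementary finitely generated discrete subgroup of $\SL_2(\R)$, and for the image of every Hitchin representation of a closed surface group in $\SL_d(\R)$.
\end{prop}

These groups are strongly irreducible and proximal. Write $\mu^n$ for the law of $\Pi_n$ and $G=\sum_{n\ge0}\mu^n$. For finitely supported $\mu$ generating $\Gamma$, Ancona's theorem provides the Martin kernel
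$$K(\gamma,\xi)=\lim_{g\to\xi}G(\gamma^{-1}g)/G(g),\qquad\gamma\in\Gamma,\ \xi\in\partial\Gamma .$$

\begin{thm}\label{thm:B}
Let $\mu$ be finitely supported and satisfy {\rm(i-p)}. Assume that the semigroup $\Gamma$ is a non-elementary word hyperbolic subgroup of $\SL_d(\R)$ satisfying {\rm(R)}. Then, up to scalars, the minimal solutions are exactly $m_0$ and the atomic measures
$$m_{v,\xi}=\sum_{\gamma\in\Gamma}K(\gamma,\xi)\,\delta_{\gamma^{-1}v},\qquad(v,\xi)\in\Omega .$$
Two of the latter are proportional if and only if their parameters lie in the same $\Gamma$-orbit.
\end{thm}

\begin{cor}\label{cor}
In Theorem \ref{thm:B}, Lebesgue measure is a mixture of atomic solutions. If $\Gamma$ is a cocompact lattice in $\SL_2(\R)$, the atomic minimal solutions, up to scalars, are in bijection with $\Gamma\backslash\mathrm{PSL}_2(\R)$.
\end{cor}

In the cocompact case Lebesgue measure is, up to scalars, the only \emph{invariant} Radon measure \cite{Furstenberg}. Note also that a locally integrable function $L\ge0$ is a.e.\ harmonic for a walk on $\SL_d(\R)$ if and only if $L(v)\,dv$ is a solution for the law of $A_1^{-1}$. For the groups of Theorem \ref{thm:B} we thus obtain an integral representation of all such functions, without boundedness or equicontinuity.

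Mixtures of homogeneous measures have no atoms. Hence the next result shows that neither $\lambda\le0$ nor \eqref{eq:moment} can be dropped from Theorem \ref{thm:A}.

\begin{prop}\label{prop:sharp}
There is a solution with an atom
\begin{enumerate}[(a)]
\item for some finitely supported $\mu$ with any prescribed $d>1$ and $\lambda>0$, both under {\rm(C)} and under {\rm(i-p)};
\item for some $\mu$ satisfying {\rm(C)} with $d=2$, $\|A_1\|$ bounded and $\|\Pi_n\|\to0$ a.s.
\end{enumerate}
\end{prop}

Section \ref{sec:impl} collects consequences of (C) and (i-p), and Section \ref{sec:crit} gives a criterion for a minimal solution to be homogeneous. The two theorems are proved in Sections \ref{sec:A} and \ref{sec:B}. The last section contains the counterexamples.

\section{Implications of Conditions (C) and (i-p)}\label{sec:impl}

From now on $\mu$ satisfies (C) or (i-p), and so does the law of $A_1^\top$. Condition \eqref{eq:moment} is not used in this section. Let $\cB$ be the set of nonzero matrices, required to be nonnegative under (C). Each $b\in\cB$ attains its norm on $\Sd$. Let $q(b)=\|\wedge^2b\|/\|b\|^2\le1$, so that $q(b)=0$ means that $b$ has rank one. We have
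\begin{equation}\label{eq:q}
q(b_1b_2)\le q(b_1)q(b_2)\bigl(\|b_1\|\|b_2\|/\|b_1b_2\|\bigr)^2 .
\end{equation}

\begin{prop}[{\cite[Thm.\ III.3.1]{BL}, \cite[Thm.\ 1]{Hennion}}]\label{prop:Z}
There is a random $Z\in\Sd$ such that $\|\Pi_n(I-ZZ^\top)\|/\|\Pi_n\|\to0$ a.s., and $\Prob(\langle Z,x\rangle=0)=0$ for every $x\in\Sd$.
\end{prop}

\begin{lem}\label{lem:basic}
\begin{enumerate}[(a)]
\item We have $q(\Pi_n)\to0$ a.s. The random variables $\chi(v)=\sup_n\|\Pi_n\||v|/|\Pi_nv|$, $v\in V$, form a tight family.
\item There is $\delta\in(0,1)$ such that for every $\eta>0$ there are $k\in\N$ and $R\ge1$ with the following property. For all $b\in\cB$ and $v\in V$, the matrix $h=\Pi_k$ satisfies with probability at least $1/2$
$$|bhv|\ge\delta\|b\|\|h\||v|,\qquad q(h)\le\delta^2\eta,\qquad 1/(\delta R)\le\|h\|\le R .$$
\item If $z,x\in\Sd$ and $\langle z,x\rangle\ne0$, the nonzero numbers $|\langle z,hx\rangle/\langle z,x\rangle|$, $h\in\Gamma$, generate a dense subgroup of $(0,\infty)$.
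\end{enumerate}
\end{lem}

\begin{proof}
(a) By Proposition \ref{prop:Z}, a.s.\ $q(\Pi_n)\to0$ and $|\Pi_nx|/\|\Pi_n\|\to|\langle Z,x\rangle|$ uniformly in $x\in\Sd$. Since $\Sd$ is compact, $\sup_x\Prob(|\langle Z,x\rangle|\le\eps)\to0$ as $\eps\to0$. This controls large $n$, and the remaining terms are at most $\|\Pi_n\|/\iota(\Pi_n)$.

(b) Choose $z\in\Sd$ with $|bz|=\|b\|$. Then $|by|\ge\|b\||\langle z,y\rangle|$ for all $y$. Let $x=v/|v|$. By (a) for $\mu$ and for its transpose, there is $C\ge1$, independent of $k,x,z$, such that $|hx|$ and $|h^\top z|$ are both at least $\|h\|/C$ with probability at least $3/4$. Write $h/\|h\|=uy^\top+E$ with unit vectors $u,y$ and $\|E\|=q(h)$. If $q(h)<1/C$, we get on this event
$$|\langle z,hx\rangle|/\|h\|\ge(1/C-q(h))^2-q(h).$$
Put $\delta=1/(2C^2)$, and take first $k$ and then $R$ large.

(c) Let $a\in\Gamma$ be strictly positive under (C), or have a simple dominant eigenvalue under (i-p). Call its dominant eigenvalue $\lambda_a$. Then $\lambda_a^{-n}a^n$ tends to a projection $p$ of rank one. There are $h,h'\in\Gamma$ with $\langle z,h'phx\rangle\ne0$: take $h=h'=I$ under (C), and use irreducibility under (i-p). Hence
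$$|\langle z,h'a^{n+1}hx\rangle/\langle z,h'a^nhx\rangle|\to|\lambda_a| .$$
The numbers $|\lambda_a|$ generate a dense subgroup, by definition under (C) and by \cite[Prop.\ 2.5]{GL} under (i-p).
\end{proof}

We use (b) in two ways. First, let $k_0$ and $H$ be the values of $k$ and $R$ for $\eta=1$. Then
\begin{equation}\label{eq:generic}
\mu^{k_0}\{h:\ \|h\|\le H,\ |bhv|\ge\|b\||v|/H\}\ge1/2\qquad(b\in\cB,\ v\in V).
\end{equation}
Second, given $\eta>0$ and the corresponding $k,R$, define the a.s.\ finite stopping time
$$\tau=\min\{n\in\{k,2k,\dots\}:\ q(\Pi_n)\le\eta\}.$$
Given $\Pi_{lk}=w$, apply (b) with $b=I$ and $v=wx$, where $x\in\Sd$ and $|wx|=\|w\|$. By \eqref{eq:q}, with probability at least $1/2$ we have $q(\Pi_{(l+1)k})\le\eta$ and $R\|\Pi_{(l+1)k}\|\ge\|w\|$. Summing over $l$ gives, for every nondecreasing $\psi\ge0$,
\begin{equation}\label{eq:count}
\sum_{l\ge0}\E\bigl[\psi(\|\Pi_{lk}\|);\,\tau>lk\bigr]\le2\,\E\,\psi(R\|\Pi_\tau\|).
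\end{equation}

A change of variables shows that $\pi\otimes r^{-s-1}dr$, with $s\in\R$, is a solution if and only if $\pi P_s=\pi$. For a probability $\pi$ this implies
\begin{equation}\label{eq:one}
\int\E|\Pi_nx|^s\,\pi(dx)=1\qquad\text{for all }n .
\end{equation}
The next lemma is essentially contained in \cite{GL,BDGM}. We include a proof under the present hypotheses.

\begin{lem}\label{lem:hom}
Let $s\ge0$. A probability $\pi$ with $\pi P_s=\pi$ exists if and only if $\E\|A_1\|^s<\infty$ and $\kappa(s)=1$. It is then unique.
\end{lem}

\begin{proof}
Put $c=H^{-s}/2$. By \eqref{eq:generic},
\begin{equation}\label{eq:compare}
\E|\Pi_{n+k_0}x|^s\ge c\,\E\|\Pi_n\|^s\qquad(x\in\Sd).
\end{equation}
If $\pi$ exists, \eqref{eq:one} gives $1\le\E\|\Pi_n\|^s\le1/c$, so $\kappa(s)=1$. Conversely, if $\E\|A_1\|^s<\infty$, the Schauder--Tychonoff theorem gives a probability $\pi$ with $\pi P_s$ proportional to $\pi$. By \eqref{eq:compare} the factor is $\kappa(s)$.

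For uniqueness, write $\Pi_{n+k_0}=bh\Pi_\tau$ on $\{\tau\le n\}$, where $h$ has $k_0$ factors. By \eqref{eq:generic}, \eqref{eq:q} and $\E\|\Pi_j\|^s\ge1$,
\begin{equation}\label{eq:tilt}
\E\bigl[\|\Pi_{n+k_0}\|^s;\,q(\Pi_{n+k_0})\le H^4\eta\bigr]\ge c\,\E\bigl[\|\Pi_\tau\|^s;\,\tau\le n\bigr].
\end{equation}
Thus $\E\|\Pi_\tau\|^s<\infty$, and \eqref{eq:count} yields $\E[\|\Pi_{lk}\|^s;\tau>lk]\to0$. Since $1\le\E\|\Pi_{lk}\|^s\le c^{-1}\E\|\Pi_{\tau\wedge lk}\|^s$, we get $\E\|\Pi_\tau\|^s\ge c$ for every $\eta$.

By \eqref{eq:tilt}, the laws of $\Pi_n/\|\Pi_n\|$, weighted by $\|\Pi_n\|^s$, therefore have a weak limit point whose restriction $\theta$ to the matrices of rank one is nonzero. Let $\pi_*$ be the image of $\theta$ under the map sending $b$ to the point of $\Sd$ in its range. Passing to the limit in $\pi=\pi P_s^{n+k_0}$ and using \eqref{eq:generic}, we find $\pi\ge c\pi_*$ for every fixed probability $\pi$.

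So any two nonzero fixed measures $\pi,\pi'$ have $\pi\wedge\pi'\ne0$. The measures $(\pi\wedge\pi')P_s^n$ decrease to the largest fixed measure $\pi''$ below both, and $\pi''\ne0$ by \eqref{eq:compare}. If $\pi\ne\pi'$ were probabilities, the same argument for $\pi-\pi''$ and $\pi'-\pi''$ would contradict the maximality of $\pi''$.
\end{proof}

\section{A Criterion for Homogeneity}\label{sec:crit}

\begin{lem}\label{lem:choquet}
Every solution $m$ is an integral of minimal solutions.
\end{lem}

\begin{proof}
Choose a continuous $\phi>0$ with $m(\phi)\le1$. The set of measures $m'$ with $\mu*m'\le m'$ and $m'(\phi)\le1$ is convex, vaguely compact and metrizable. By Choquet's theorem, $m$ is an integral of extreme points. Almost all of them are solutions, because $\mu*m=m$. A nonzero extreme solution $m'$ is minimal. Indeed, for a solution $m''\le m'$ other than $0$ and $m'$, the measure $m'$ is a convex combination of the normalizations of $m''$ and $m'-m''$.
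\end{proof}

Let $U(v,\cdot)=G*\delta_v$ be the potential kernel. A solution $m$ determines a \emph{path measure} $\mathbf m$ on sequences $(M_{-n})_{n\ge0}$. Under $\mathbf m$ each $M_{-n}$ has distribution $m$, and $M_{-n},\dots,M_0$ evolves as our Markov chain. It is obtained from Kolmogorov's theorem on each set $\{M_0\in F\}$ with $F$ compact.

\begin{lem}\label{lem:entrance}
Assume \eqref{eq:moment} and $\lambda\ne0$.
\begin{enumerate}[(a)]
\item There is $C_0$ with $U(v,\{r\le|y|\le er\})\le C_0$ for all $v\in V$ and $r>0$.
\item For every solution $m$ and compact $F\subset V$ there is a measure $e_F$ on $F$ such that $G*e_F\le m$, with equality on $F$. For each $n$, $\mu^n*e_F\to0$ vaguely as $F\uparrow V$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By Lemma \ref{lem:basic}(a) there is $N$ such that, for each $x\in\Sd$, with probability at least $1/2$ we have $\bigl|\log|\Pi_nx|\bigr|>1$ for all $n\ge N$. So each visit to the annulus has conditional probability at least $1/2$ of being one of the last $N$ visits. Take $C_0=2N$.

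(b) For compact $F'$, the $\mathbf m$-integral of $\#\{n:M_{-n}\in F\}$ over $\{M_0\in F'\}$ is $\int_FU(v,F')\,m(dv)<\infty$. So almost every path that visits $F$ has an earliest visit. Put
$$e_F=\mathbf m(M_0\in F\cap\cdot\,,\ M_{-j}\notin F\text{ for all }j\ge1).$$
Then $G*e_F$ is the distribution of $M_0$ on the paths that visit $F$. Moreover $\mu^n*e_F(F')\le\mathbf m(M_0\in F',M_{-n-1}\notin F)\to0$.
\end{proof}

Let $D_tm$ be the image of $m$ under $v\mapsto tv$. Dilates of solutions are solutions. For $m\ne0$ the set
$$T(m)=\{t>0:\ D_tm\text{ is a multiple of }m\}$$
is a closed subgroup of $(0,\infty)$. If it is the whole group, then $D_tm=t^sm$ for some $s$, and $m$ is homogeneous.

The next proposition takes the place of equicontinuity. It asks that a fixed amount of the mass of $m$ arrive from the remote past through a matrix $w$ of almost rank one, with bounded cancellation.

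\begin{prop}\label{prop:crit}
Let $m$ be a minimal solution. Suppose there are $C<\infty$, measures $\sigma_i$ on $V$ and measures $\beta_i$ on matrices, $i\in\N$, such that
\begin{enumerate}[(i)]
\item $G*\sigma_i\le m$ and $G*\beta_i\le G$;
\item $\beta_i$ is carried by $\{q\le1/i\}$, and $\beta_i*\sigma_i\to0$ vaguely;
\item $(G\otimes\beta_i\otimes\sigma_i)\{(b,w,v):|bwv|\ge1/C,\ \|b\|\|w\||v|\le C\}\ge1/C$.
\end{enumerate}
Then $m$ is homogeneous.
\end{prop}

\begin{proof}
Consider the locally compact space
$$W=\{(b,w,x)\in\cB\times\cB\times\Sd:\ \|w\|=1,\ bwx\ne0\}$$
and the map $p(b,w,x)=bwx\in V$. The sets $\{\|b\|\le r,\ |bwx|\ge1/r\}$ are compact, and each compact subset of $W$ lies in one of them. Let $\mu$ act on $W$ by left multiplication of $b$. Let $\cN_i$ be the image of $G\otimes\beta_i\otimes\sigma_i$ under
$$(b,w,v)\mapsto\bigl(\|w\||v|\,b,\ w/\|w\|,\ v/|v|\bigr).$$
By (i), $p_*\cN_i\le m$. So a subsequence converges vaguely to a measure $\cN$ with $p_*\cN\le m$. By (iii), $\cN\ne0$. By (ii), $w$ has rank one $\cN$-a.e.

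We claim that $\mu*\cN=\cN$. Since $G=\delta_I+\mu*G$, the measure $\cN_i-\mu*\cN_i$ is nonnegative and has image $\beta_i*\sigma_i$ under $p$. Thus it tends to zero. Let $f\in C_c(W)$, $F=p(\supp f)$ and $f_a(b,w,x)=f(ab,w,x)$. For $\mu$-a.e.\ $a$ the function $f_a$ has compact support, because $\|ab\|\ge\iota(a)\|b\|$ and $|abwx|\le\|a\||bwx|$. Hence $\cN_i(f_a)\to\cN(f_a)$. Moreover
$$|\cN_i(f_a)|\le\|f\|_\infty\,m\{v:av\in F\},$$
and the right side has $\mu$-integral $\|f\|_\infty m(F)$. Dominated convergence proves the claim.

The action of $\mu$ does not change $(w,x)$. So for every Borel set $E$ of such pairs, the image under $p$ of the restriction of $\cN$ to $\{(w,x)\in E\}$ is a solution below $m$. It equals $\theta(E)m$. This defines a finite nonzero measure $\theta$ on the pairs with $w$ of rank one and $wx\ne0$.

Now insert $k$ steps before $w$. By (i), $G*\beta_i*\mu^k*\sigma_i\le m$. For $0\le f\in C_c(V)$, extended by $f(0)=0$, we obtain in the limit
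$$\iint f(bwhx)\,\mu^k(dh)\,d\cN\le m(f).$$
As $w$ has rank one, $bwhx=\pm t\,bwx$ with $t=|whx|/|wx|$, and the sign is positive under (C). Therefore
\begin{equation}\label{eq:deny}
\iint_{\{t>0\}}D_tm\ \mu^k(dh)\,\theta(dw,dx)\le m .
\end{equation}

Fix $(w_0,x_0)\in\supp\theta$ and $h_0\in\supp\mu^k$ with $t_0=|w_0h_0x_0|/|w_0x_0|>0$. Restrict the integral in \eqref{eq:deny} to $|t-t_0|<\eps$. This gives a nonzero solution below $m$, hence a multiple of $m$. Normalizing and letting $\eps\to0$, we get $t_0\in T(m)$. Write $w_0=uz^\top$ with $z\in\Sd$. Then $t_0=|\langle z,h_0x_0\rangle/\langle z,x_0\rangle|$. Every element of $\Gamma$ lies in some $\supp\mu^k$, so $T(m)=(0,\infty)$ by Lemma \ref{lem:basic}(c).
\end{proof}

\section{Proof of Theorem \ref{thm:A}}\label{sec:A}

Put $\Psi(r)=\Prob(r\|\Pi_n\|\ge1\text{ for some }n\ge0)$. If $\lambda<0$, mass that reaches a high level comes down through a fixed compact set with probability bounded below. The next lemma gives the form of this fact that we need.

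\begin{lem}\label{lem:descent}
Assume \eqref{eq:moment} and $\lambda<0$. There is $C_1$ such that for all $w\in\Gamma$, $v\in V$ and $R\ge1$, the pairs $(b,h)$ with
$$|bwhv|\ge1/(C_1R),\qquad\|b\|\|wh\||v|\le C_1,\qquad q(wh)\le H^4q(w)$$
have $G\otimes\mu^{k_0}$-measure at least $\Psi(R\|w\||v|)/8$.
\end{lem}

\begin{proof}
Let $|y|\ge1$. The chain $\Pi_ny$ tends to $0$. By Lemma \ref{lem:entrance}(a), its norm jumps over $[1/L,1]$ with probability at most
$$C_0\sum_{j\ge0}\Prob\bigl(\iota(A_1)<e^{-j}/L\bigr).$$
Choose $L$ so large that this sum and $\sup_y\Prob(\chi(y)>L)$ are at most $1/4$. Then with probability at least $1/2$ there is $n$ with $1/L\le|\Pi_ny|\le\|\Pi_n\||y|\le L$.

Apply this at the first time $j$ with $r\|\Pi_j\|\ge1$, taking $y=r\Pi_jx$ where $x\in\Sd$ and $|\Pi_jx|=\|\Pi_j\|$. We obtain
\begin{equation}\label{eq:descent}
G\{b':\ 1/L\le r\|b'\|\le L\}\ge\Psi(r)/2\qquad(r>0).
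\end{equation}
Take $b'$ in this set with $r=R\|w\||v|$. By \eqref{eq:generic}, with $\mu^{k_0}\otimes\mu^{k_0}$-probability at least $1/4$ the matrices $h,h'$ have norm at most $H$ and satisfy
$$|whv|\ge\|w\||v|/H,\qquad|b'h'whv|\ge\|b'\||whv|/H .$$
Then $b=b'h'$ and $h$ have the required properties with $C_1=LH^2$. Since $G*\mu^{k_0}\le G$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A} for $\lambda<0$]
Let $m$ be minimal. We show that it is homogeneous. After a dilation, $F_1=\{1\le|y|\le e\}$ has $m(F_1)>0$. Fix $i$, put $\eta=H^{-4}/i$, and take $k,R,\tau$ as in \eqref{eq:count}. Let $F\supset F_1$ be compact.

The law $\beta$ of $\Pi_\tau$ satisfies $G*\beta\le G$, so $G*\beta*\mu^{k_0}*e_F\le m$. By \eqref{eq:count} and Lemma \ref{lem:descent},
\begin{align*}
\sum_{l\ge0}\int\E\bigl[\Psi(\|\Pi_{lk}\||v|);\tau>lk\bigr]e_F(dv)
&\le2\int\E\,\Psi(R\|\Pi_\tau\||v|)\,e_F(dv)\\
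&\le16\,m\{1/(C_1R)\le|y|\le C_1\}=:B .
\end{align*}
The bound $B$ does not depend on $F$. Choose $N$ with $C_0B/N\le m(F_1)/4$. Then choose $F$ so large that the measure $\sum_{n\le Nk+k_0}\mu^n*e_F$ gives mass at most $m(F_1)/4$ to $F_1$ and at most $1/i$ to $\{1/i\le|y|\le i\}$. Finally choose $l\le N$ whose term in the above sum is at most $B/N$.

By Lemma \ref{lem:entrance} and the strong Markov property,
\begin{align*}
\tfrac34m(F_1)&\le\sum_{n\ge Nk}\mu^n*e_F(F_1)\\
&\le C_0\int\Prob(|\Pi_nv|\ge1\text{ for some }n\ge Nk)\,e_F(dv)\\
&\le C_0\int\E\,\Psi(\|\Pi_{\tau\wedge lk}\||v|)\,e_F(dv).
\end{align*}
The event $\{\tau>lk\}$ contributes at most $m(F_1)/4$. Hence
\begin{equation}\label{eq:mass}
\int\E\bigl[\Psi(\|\Pi_\tau\||v|);\,\tau\le Nk\bigr]\,e_F(dv)\ge\frac{m(F_1)}{2C_0}.
\end{equation}

Let $\sigma_i=e_F$, and let $\beta_i$ be the restriction to $\{q\le1/i\}$ of the measure $\Prob(\Pi_\tau\in\cdot\,,\tau\le Nk)*\mu^{k_0}$. Hypotheses (i) and (ii) of Proposition \ref{prop:crit} hold by construction. Hypothesis (iii) follows from \eqref{eq:mass} and Lemma \ref{lem:descent} with $R=1$, with a constant independent of $i$. So $m$ is homogeneous of some degree $s$.

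Since $\|\Pi_n\|\to0$, \eqref{eq:one} and Fatou's lemma exclude $s<0$. By Lemma \ref{lem:hom}, $\kappa(s)=1$ and $m$ is a multiple of $m_s$. The function $\log\kappa$ is convex and vanishes at $0$. If it is defined at some positive point, it is negative for small $s>0$, because $\kappa(s)^n\le\E\|\Pi_n\|^s$ and $\E\log\|\Pi_n\|<0$ for large $n$. So it has at most one positive root. Lemma \ref{lem:choquet} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A} for $\lambda=0$]
Let $X$ have law $\pi_0$ and be independent of $(A_n)$. The increments of $\log|\Pi_nX|$ are stationary and integrable. They are ergodic since $\pi_0$ is unique, and centered by Lemma \ref{lem:basic}(a). Sums of such a sequence return arbitrarily close to $0$ infinitely often \cite{Atkinson}. By Lemma \ref{lem:basic}(a) again, for every $v\in V$ the chain $\Pi_nv$ a.s.\ visits some compact set infinitely often.

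Let $m$ be minimal and let $\phi>0$ be continuous with $m(\phi)=1$. The map $(v,A_1,A_2,\dots)\mapsto(A_1v,A_2,\dots)$ preserves $m\otimes\Prob$. It is conservative, as $\sum_n\phi(\Pi_nv)=\infty$ a.s.

It is also ergodic. For an invariant set $E$, the function $u(v)=\Prob((v,A_1,\dots)\in E)$ is harmonic. The function $g(v)=\E(u(A_1v)-u(v))^2$ satisfies $\sum_n\E g(\Pi_nv)\le1$, so $g=0$ $m$-a.e.\ by conservativity. Then $um$ is a solution, so $u$ is a.e.\ constant. As $u(\Pi_nv)\to1_E$, the set $E$ is trivial.

By Hopf's ratio ergodic theorem, $m$-a.e.\ $v$ is \emph{generic for} $m$, meaning that a.s.
$$\sum_{n<N}\delta_{\Pi_nv}\Big/\sum_{n<N}\phi(\Pi_nv)\to m\qquad\text{vaguely}.$$
Let $v$ be generic for $m$ and let $v'$ be generic for a minimal solution $m'$. Put $t=|\langle Z,v'\rangle/\langle Z,v\rangle|$. Proposition \ref{prop:Z} gives $\Pi_nv'=\pm t\Pi_nv+o(|\Pi_nv|)$ a.s. So for $f\in C_c(V)$,
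$$f(\Pi_nv')-f(t\Pi_nv)=o(\phi(\Pi_nv)).$$
It follows that $m'$ is a.s.\ a multiple of $D_tm$.

Choose $v$ such that $v$ and $hv$ are generic for $m$, for $G$-a.e.\ $h$. Taking $m'=m$ and $v'=hv$, we find $z\in\Sd$ with $|\langle z,hv\rangle/\langle z,v\rangle|\in T(m)$ for $G$-a.e.\ $h$. By continuity this holds for all $h\in\Gamma$ for which the ratio is nonzero. Thus $T(m)=(0,\infty)$ by Lemma \ref{lem:basic}(c), and any two minimal solutions are proportional. So every solution is a multiple of $m_0$. By Lemma \ref{lem:hom} there is no root $\alpha>0$.
\end{proof}

\section{Hyperbolic Groups}\label{sec:B}

Let $\mu$ be as in Theorem \ref{thm:B}. Then $\lambda>0$ by Furstenberg's theorem \cite[Ch.\ III]{BL}. Give $\Gamma$ the word metric of $\supp\mu$ and its inverses. Condition (R) does not depend on this choice, by the Morse lemma. We use the following facts \cite{Ancona}, \cite[Sections 24 and 27]{Woess}.
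\begin{enumerate}[(1)]
\item If $g_2$ is within distance $r$ of a geodesic from $g_1$ to $g_3$, then
$$G(g_1^{-1}g_3)\le C_r\,G(g_1^{-1}g_2)\,G(g_2^{-1}g_3).$$
\item The kernel $K$ is continuous in $\xi$. The functions $u\ge0$ on $\Gamma$ with $u(\gamma)=\sum_a\mu(a)u(\gamma a)$ are exactly the integrals $\int K(\cdot,\xi)\,\theta(d\xi)$, and the finite measure $\theta$ is unique.
\item The Doob transform of the right random walk by $K(\cdot,\xi)$ converges a.s.\ to $\xi$.
\end{enumerate}
The definition of $K$ gives $K(\gamma g,\xi)=K(\gamma,\xi)K(g,\gamma^{-1}\xi)$.

\begin{lem}\label{lem:lift}
Projection to $V$ is a bijection from the Radon measures $\hat m$ on $V\times\partial\Gamma$ with
\begin{equation}\label{eq:conformal}
\gamma_*\hat m=K(\gamma,\xi)\,\hat m\qquad(\gamma\in\Gamma)
\end{equation}
onto the solutions.
\end{lem}

\begin{proof}
Summing \eqref{eq:conformal} against $\mu$ shows that the projection is a solution. Conversely, a solution $m$ is quasi-invariant, since $\mu^n(\gamma)\,\gamma_*m\le m$. Let $u_v(\gamma)=\frac{d\gamma_*m}{dm}(v)$. For a.e.\ $v$ this function is as in (2), so it is represented by a probability $\theta_v$, which depends measurably on $v$. By uniqueness, the only possible lift is $\hat m=m(dv)\theta_v(d\xi)$.

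The identity $u_v(\gamma g)=u_v(\gamma)u_{\gamma^{-1}v}(g)$ and uniqueness give
$$K(\gamma,\cdot)\,\theta_v=u_v(\gamma)\,\gamma_*\theta_{\gamma^{-1}v},$$
which is \eqref{eq:conformal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
\emph{Step 1: the measures $m_{v,\xi}$ are minimal solutions.}
Let $\omega=(v,\xi)\in\Omega$ and let $F\subset V$ be compact. The set $\{\gamma:\gamma^{-1}v\in F\}$ does not accumulate at $\xi$. So the geodesics from its elements to points near $\xi$ pass within a bounded distance of $I$. By (1), $K(\gamma,\xi)\le C\,G(\gamma^{-1})$ on this set. Hence $m_\omega(F)\le C\,U(v,F)<\infty$.

The measure $\hat m_\omega=\sum_\gamma K(\gamma,\xi)\delta_{\gamma^{-1}\omega}$ satisfies \eqref{eq:conformal}, so $m_\omega$ is a solution with lift $\hat m_\omega$. Lifting is additive. Thus the lift of a solution $m'\le m_\omega$ is carried by $\Gamma\omega$, and \eqref{eq:conformal} forces it to be a multiple of $\hat m_\omega$. So $m_\omega$ is minimal. The assertion on proportionality follows from Lemma \ref{lem:lift} and from
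\begin{equation}\label{eq:equiv}
m_{\gamma\omega}=m_\omega/K(\gamma^{-1},\xi).
\end{equation}

\emph{Step 2: a minimal solution $m$ with $\hat m(\Omega)>0$ is a multiple of some $m_\omega$.}
Choose a compact $F$ such that $E=\Omega\cap(F\times\partial\Gamma)$ has positive measure. On $E$ we have $1\le m_\omega(F)<\infty$. For $f\ge0$, \eqref{eq:conformal} and \eqref{eq:equiv} give
$$\int_E\frac{m_\omega(f)}{m_\omega(F)}\,d\hat m
=\int_{\Gamma E}f(v)\,\frac{\sum_\gamma K(\gamma^{-1},\xi)1_E(\gamma\omega)}{m_\omega(F)}\,d\hat m
=\int_{\Gamma E}f(v)\,d\hat m\le m(f).$$
So for every Borel set $E'\subset E$, the solution $\int_{E'}m_\omega/m_\omega(F)\,d\hat m$ is below $m$. By minimality it equals $\hat m(E')\,m/m(F)$. Hence $m_\omega/m_\omega(F)=m/m(F)$ for a.e.\ $\omega\in E$.

\emph{Step 3: a minimal solution $m$ with $\hat m(\Omega)=0$ is a multiple of $m_0$.}
For compact $F$ put
$$N_F(v,\xi)=\sum_\gamma G(\gamma)K(\gamma,\xi)1_F(\gamma^{-1}v).$$
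By \eqref{eq:conformal} and Lemma \ref{lem:entrance}(a), for compact $F'$,
\begin{equation}\label{eq:visits}
\int_{F'\times\partial\Gamma}N_F\,d\hat m=\int_FU(y,F')\,m(dy)\le C_{F'}\,m(F).
\end{equation}
Let $(\gamma_n)$ be a geodesic ray from $I$ to $\xi$. By (1), $G(\gamma_n)K(\gamma_n,\xi)\ge c$ for a constant $c>0$. So the sequence $\gamma_n^{-1}v$ visits $F$ at most $N_F(v,\xi)/c$ times, and for $\hat m$-a.e.\ $(v,\xi)$ it leaves every compact set.

Let $L$ bound $\|a^{\pm1}\|$ on $\supp\mu$. Consecutive norms $|\gamma_n^{-1}v|$ differ by a factor of at most $L$, so they tend to $0$ or to $\infty$. By (R) and $\hat m(\Omega)=0$, they tend to $0$ for a.e.\ $(v,\xi)$.

Fix $F'$ with $m(F')>0$ and put $F_r=\{r\le|y|\le Lr\}$. For small $r$, a sequence which starts in $F'$ and tends to $0$ in such steps must visit $F_r$. So $N_{F_r}\ge c$ a.e.\ on $F'\times\partial\Gamma$, and \eqref{eq:visits} gives
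\begin{equation}\label{eq:origin}
\liminf_{r\to0}m(F_r)>0 .
\end{equation}
By Lemma \ref{lem:entrance}, the total mass of $e_{F_r}$ is then bounded below as well.

Given $i$, take $k$ from Lemma \ref{lem:basic}(b) with $\eta=1/i$. Let $\beta_i$ be the restriction of $\mu^k$ to $\{q\le1/i\}$, and let $\sigma_i=e_{F_r}$ with $r$ small and $L^{k+1}r\le1/i$. Hypotheses (i) and (ii) of Proposition \ref{prop:crit} hold. For $v\in F_r$, the matrices $w$ with $|wv|\ge\delta\|w\||v|$ have $\beta_i$-measure at least $1/2$. The chain started at $wv$ tends to infinity, so its norm visits $[1,L]$. As $\chi(wv)$ is tight, (iii) follows.

Thus $m$ is homogeneous of some degree $s$. By \eqref{eq:origin} we have $s\ge0$, and by \eqref{eq:one} and $\lambda>0$ we have $s\le0$. So $m$ is a multiple of $m_0$.

\emph{Step 4: $m_0$ is minimal.}
Under the path measure of $m_0$, the increments of $\log|M_n|$ are stationary and ergodic with mean $\lambda>0$. Hence $|M_{-n}|\to0$. Under the path measure of $m_{v,\xi}$ we have $M_{-n}=g_n^{-1}v$, where $(g_n)$ is the process in (3). Hence $|M_{-n}|\to\infty$. Path measures depend linearly on the solution. So almost all minimal components of $m_0$ in Lemma \ref{lem:choquet} are multiples of $m_0$.
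\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Let $\Gamma$ be Fuchsian. Remove from the convex hull of its limit set an invariant family of small disjoint open horodiscs at the cusps. The group acts properly and cocompactly on the resulting length space $Y$. The geodesics of $Y$ consist of hyperbolic segments and horocyclic arcs that meet tangentially.

The function $g\cdot\mathrm i\mapsto|g^{-1}v|^2$ on the hyperbolic plane has the form $c_1e^t+c_2e^{-t}$, with $c_1,c_2\ge0$, along geodesics. Along horocycles it is a nonnegative polynomial of degree at most two. So it is convex along the geodesics of $Y$, and its logarithm is Lipschitz.

If $\gamma$ is close enough to $\xi$, a word geodesic from $I$ to $\gamma$ passes within a fixed distance of $\gamma_n$. The Morse lemma then gives
$$|\gamma_n^{-1}v|\le C\max(|v|,|\gamma^{-1}v|)$$
with $C$ independent of $n$. This implies (R).

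Now let $\Gamma$ be a Hitchin group. Each $\xi\in\partial\Gamma$ has a flag $\xi^1\subset\dots\subset\xi^d=\R^d$, depending continuously and equivariantly on $\xi$. We use three of its standard properties \cite{Labourie,BPS}.
\begin{itemize}
\item If $\gamma_n\to\xi$ along a geodesic ray and $\eta\ne\xi$, the lines $E_j=\xi^j\cap\eta^{d-j+1}$ span $\R^d$, and $|\gamma_n^{-1}v_j|/|\gamma_n^{-1}v_{j+1}|\to0$ for nonzero $v_j\in E_j$.
\item If $h_i\to\zeta\in\partial\Gamma$, every limit point of $h_i^{-1}/\|h_i^{-1}\|$ has kernel $\zeta^{d-1}$.
\item For distinct $\xi,\eta,\zeta$ we have $\xi^j\cap\eta^{d-j+1}\cap\zeta^{d-1}=\{0\}$. This is the Frenet property of the dual representation, which is again Hitchin.
\end{itemize}

Suppose that $|\gamma_n^{-1}v|\to\infty$, but $|g_i^{-1}v|$ is bounded for some $g_i\to\xi$. Fix $\eta\ne\xi$. By the first property there is $j$ such that the angle between $\gamma_n^{-1}v$ and $\gamma_n^{-1}E_j$ tends to $0$. Write $g_i=\gamma_{n_i}h_i$, where $\gamma_{n_i}$ is a point of the ray nearest to $g_i$. Then $n_i\to\infty$, and hence $\|h_i\|\to\infty$.

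The point $\gamma_{n_i}$ is within bounded distance of a center of the triangle $(\xi,\eta,g_i)$. So along a subsequence, $\gamma_{n_i}^{-1}\xi$, $\gamma_{n_i}^{-1}\eta$ and $h_i$ converge to three distinct boundary points. The last two properties now give, for some $c>0$,
$$|g_i^{-1}v|\ge c\,\|h_i^{-1}\|\,|\gamma_{n_i}^{-1}v|\to\infty ,$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Lebesgue measure is a solution. It has finite mass near the origin, so $m_0$ does not occur in its decomposition.

For a cocompact lattice, $\partial\Gamma$ is the projective line. If $v\notin\xi$, then $|\gamma^{-1}v|\ge c\|\gamma\|$ for $\gamma$ near $\xi$. If $v\in\xi$, then $|\gamma_n^{-1}v|\to0$ along a ray to $\xi$. So $\Omega=\{(v,\xi):v\notin\xi\}$, and $\mathrm{PSL}_2(\R)$ acts simply transitively on this set.
\end{proof}

\section{Counterexamples}

We prove Proposition \ref{prop:sharp}. The examples under (C) rest on the following observation. If $m'$ is a Radon measure with $\mu*m'=m'+\sigma$, where $\sigma\ge0$ and $G*\sigma$ is Radon, then $m'+G*\sigma$ is a solution.

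\begin{proof}[Proof of (a)]
A solution for $\mu$ is also a solution for every finite mixture $\sum_{n\ge0}p_n\mu^n$ with $p_1>0$. The mixture has the same semigroup and has exponent $\lambda\sum np_n$. So it suffices to give one example with $\lambda>0$ for each $d$ and each condition. Under (i-p), use Corollary \ref{cor} for a Hitchin group.

Under (C), let $J$ be the matrix of ones and $a=\mathrm{diag}(\frac12,1,\dots,1)$. Let $\mu$ be uniform on $\{a,2J,3J\}$. Condition (C) holds since $\log(2d)/\log(3d)$ is irrational. No step decreases the second coordinate, and $2J$ and $3J$ at least double it. So $\lambda>0$.

Take $m'=\sum_{n\in\Z}3^n\delta_{2^ne_1}$. Then $\frac13a_*m'=m'$. The part of $\sigma$ that comes from $2^ne_1$ has mass less than $3^n$ and second coordinate at least $2^n$. A given compact set can therefore be reached only from indices $n\le n_0$. By Lemma \ref{lem:entrance}(a), $G*\sigma$ is Radon.
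\end{proof}

\begin{proof}[Proof of (b)]
Here we use the $\ell^1$-norm. Let $Q$ be the $2\times2$ matrix with all entries $1/2$, and let $T$ be a positive strictly $1/2$-stable variable. Let $r_0=1$ and $r_k\ge4^kr_{k-1}^2$, to be fixed below, and put
$$a_k=\begin{pmatrix}r_{k-1}/r_k&0\\2^{-k}/r_k&1\end{pmatrix},\qquad v_k=\begin{pmatrix}r_k\\2^{-k}\end{pmatrix},\qquad c_k=\prod_{j=1}^k2^{j+1}.$$
Let $A_1=e^{-T}Q$ with probability $1/2$, and $A_1=a_k$ with probability $2^{-k-1}$ for $k\ge1$. Then (C) holds, no step increases the norm, and $\|\Pi_n\|\to0$. As $T$ is unbounded, $U(\cdot,F)$ is bounded for each $F=\{1/R\le|y|\le R\}$.

Since $a_kv_k=v_{k-1}$, the measure $m'=\sum_{k\ge0}c_k\delta_{v_k}$ satisfies $\mu*m'=m'+\sigma$. Here $\sigma$ collects, for every $k$, the steps from $v_k$ other than $a_k$.

Start the chain at a point with second coordinate at least $e^t>R$. The matrices $a_j$ do not decrease this coordinate, so $F$ is not reached before the first step of type $Q$. From the $n$th such step until the next one, the logarithm of the norm is within $\log2$ of $Y_n-T_1-\dots-T_n$. Here the $T_i$ are the copies of $T$ used so far, and $Y_n\ge t-n\log2$ is independent of them. So $F$ is reached with probability at most
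$$\eps_R(t)=\sum_{n\ge1}\ \sup_{y\ge t-n\log2}\Prob\bigl(|n^2T-y|\le\log(2R)\bigr).$$
As $T$ has a bounded density, the $n$th term is $O(n^{-2})$ uniformly in $t$. Hence $\eps_R(t)\to0$ as $t\to\infty$. This function does not depend on $(r_k)$, so we can choose $r_k$ with $c_k\,\eps_k(\frac12\log r_k)\le2^{-k}$.

Fix $R$ and let $k$ be large. If $j>k$, then $|a_jv_k|\le2^{1-k}<1/R$, and $F$ is never reached. If $j<k$, the second coordinate of $a_jv_k$ is at least $\sqrt{r_k}$. The same holds for $Qv_k$, and a step of type $Q$ acts on $v_k$ as it does on $Qv_k$. So $v_k$ contributes $O(2^{-k})$ to $G*\sigma(F)$, and $G*\sigma$ is Radon.
\end{proof}

\end{document}
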